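\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\G}{\Gamma}
\newcommand{\e}{\epsilon}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\lex}{\mathbin{\bullet}}
\newcommand{\ceil}[1]{\lceil #1 \rceil}

\begin{document}

\title{One-Way Interaction Can Nearly Halve\\ the One-Shot Index Coding Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Side information that lies on no directed cycle is known to have no effect
on the index coding capacity region. We determine how much it can matter for
nonlinear codes on messages of fixed lengths. Deleting all of it increases
the optimal code length from $\ell$ to at most $2\ell+1$, and the factor $2$
cannot be lowered for any fixed common message length. Moreover, for every
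$p$ and $\e>0$, there is an undirected problem whose $p$ disjoint copies
together cost at most $1+\e$ times as much as one copy. The examples are
built on the graph that joins two binary words when they agree in at most $k$
positions. We show that its chromatic number is $\Omega(k^2/\log k)$, which
is within a logarithmic factor of a conjecture of Alon. When several
receivers may request one message, this makes the doubling bound tight up to
an additive $\log\ell+O(1)$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Consider $n$ messages $x_j\in\{0,1\}^{t_j}$, $t_j\ge1$, held by one sender.
Receiver $j\in[1:n]:=\{1,\ldots,n\}$ requests $x_j$ and already has the
messages indexed by $A_j\subseteq[1:n]\setminus\{j\}$. The sender broadcasts
one index, from which every receiver must decode without error. The problem
is described by its \emph{side information graph} $G$, with an edge $i\to j$
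whenever $i\in A_j$. We call $G$ \emph{undirected} if the reverse of every
edge is also an edge.

For a fixed tuple $\tv=(t_1,\ldots,t_n)$, let $\ell_\tv(G)$ be the logarithm
of the smallest number of distinct indices that a code can use. We refer to
it as the \emph{one-shot length}; the shortest binary index has
$\ceil{\ell_\tv(G)}$ bits. When all messages have $t$ bits, we write
$\ell_t(G)$. The capacity region describes the limit in which $G$ is fixed
and the messages become long.

In that limit, index coding decomposes well. Tahmasbi, Shahrasbi, and
Gohari~\cite{TSG} proved that time division between two subproblems is
optimal if they do not interact, or interact in one direction only.
Arbabjolfaei and Kim~\cite{AK15} derived both facts from a characterization
of the capacity region by fractional chromatic numbers of confusion graphs.
They also treated complete interaction, and later generalized lexicographic
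products~\cite{AK16}. One consequence is that $G$ has the same capacity
region as the graph $G^\circ$ obtained by deleting every edge that lies on no
directed cycle.

The proof in~\cite{AK15} for complete interaction uses the ordinary chromatic
number, and so it applies at every message length. The other two proofs need
the fractional relaxation. We ask how much of these two properties survives
without passing to the limit, and obtain the following answers.
\begin{enumerate}
\item For all $G$ and $\tv$, we have
$\ell_\tv(G^\circ)\le 2\ell_\tv(G)+1$, however many strongly connected
components $G$ has (Theorem~\ref{thm:upper}).
\item For every $t$ and $\e>0$, there are problems with arbitrarily large
$\ell_t(G)$ and $\ell_t(G^\circ)\ge(2-\e)\ell_t(G)$
(Theorem~\ref{thm:oneway}).
\item For every $t$, $p$, and $\e>0$, there are undirected problems for which
$p$ disjoint copies have one-shot length at most $1+\e$ times that of a
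single copy (Theorem~\ref{thm:copies}).
\end{enumerate}
In these examples $t$ stays fixed while the graph grows, and the number of
messages may be doubly exponential in the code length.

It was known that the two properties are not exact in the one-shot setting.
Tahmasbi et al.\ \cite[Th.~3]{TSG} showed that edges on no cycle are useless
to linear codes, and exhibited a problem in which they help a nonlinear code.
Alon, Hassidim, Lubetzky, Stav, and Weinstein \cite[Th.~1.2]{AHLSW} showed
that the pentagon needs $3$ bits, whereas many disjoint pentagons need about
$2.68$ bits each. They obtained an unbounded ratio \cite[Th.~1.3]{AHLSW} in
the more general \emph{groupcast} model, where many receivers may request the
same message. Our first step (Proposition~\ref{prop:base}) adapts their
construction to undirected graphs with one receiver per message. A second
step (Proposition~\ref{prop:power}) uses graph powers to turn this gap into
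the extremal ratios above.

The construction in~\cite{AHLSW} rests on the graph that joins two words of
$\{0,1\}^d$ when they agree in at most $k$ positions. Its chromatic number
was bounded below there by $k+2$, using Kneser graphs, and we know of no
earlier superlinear bound valid for all $d$. Alon~\cite{Alon} conjectured
that the true order is $k^2$ once $d$ is at least a constant multiple of
$k^2$. We prove the lower bound $\Omega(k^2/\log k)$
(Theorem~\ref{thm:cube}), but we do not remove the logarithm. The bound
yields groupcast problems in which deleting a one-way interaction increases
the length from $\ell$ to at least $2\ell-\log\ell-O(1)$
(Corollary~\ref{cor:groupcast}).

We write $\log$ for the binary logarithm and $\ln$ for the natural one.
Binary words are added over $\F$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Mathematical Preliminaries}

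\subsection{Confusion Graphs and Their Products}

The \emph{confusion graph} $\G_\tv(G)$ has one vertex for each message tuple.
Tuples $x$ and $z$ are adjacent, or \emph{confusable}, if for some $j$ they
differ in message $j$ and agree on all messages in $A_j$. An encoder is valid
exactly when it is a proper coloring of this graph~\cite{AHLSW,AK15}. Hence
\[
\ell_\tv(G)=\log\chi(\G_\tv(G)).
\]

We use two products on the vertex set $V(\G)\times V(\G')$. In the
\emph{disjunctive product} $\G*\G'$, the pairs $(u,u')$ and $(v,v')$ are
adjacent if $u\sim v$ or $u'\sim v'$. In the \emph{lexicographic product}
$\G\lex\G'$, they are adjacent if $u\sim v$, or if $u=v$ and $u'\sim v'$.
The second product is a spanning subgraph of the first.

As shown in~\cite{AK15}, the confusion graph of a disjoint union $G_1+G_2$ is
the disjunctive product of those of $G_1$ and $G_2$. If all edges from $G_1$
to $G_2$ are added, it becomes the lexicographic product. We write $pG$ for
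the disjoint union of $p$ copies of $G$.

\subsection{Multiple Colorings}

A \emph{$b$-fold coloring} gives each vertex $b$ colors, with disjoint sets
on adjacent vertices. Let $\chi^{(b)}(\G)$ be the smallest palette size for
such a coloring, so that $\chi_f(\G)=\inf_b\chi^{(b)}(\G)/b$. The following
identities are standard; for the first, see Stahl~\cite{Stahl}.

\begin{lemma}\label{lem:products}
If $\chi(\G')=b$, then $\chi(\G\lex\G')=\chi^{(b)}(\G)$. For the complete
graph $K_M$, we have $\chi(\G*K_M)=M\chi(\G)$.
\end{lemma}

\begin{IEEEproof}
In a coloring of $\G\lex\G'$, each fiber $\{u\}\times V(\G')$ uses at least
$b$ colors, and fibers over adjacent vertices use disjoint sets. Conversely,
any $b$ colors suffice for a fiber. The graph $\G*K_M$ consists of $M$ copies
of $\G$ with all edges between different copies.
\end{IEEEproof}

We need to track both the efficiency of a multiple coloring and the number of
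color sets it uses. For $\delta>0$ and $Q\ge1$, a
\emph{$(\delta,Q)$-assignment} for $\G$ gives each vertex $x$ a subset $S(x)$
of a finite nonempty set $\Omega$ so that
\begin{itemize}
\item $|S(x)|\ge\delta|\Omega|$ for every $x$,
\item $S(x)\cap S(z)=\emptyset$ whenever $x\sim z$, and
\item at most $2^Q$ distinct subsets occur.
\end{itemize}
A $b$-fold coloring with $q$ colors is a $(b/q,q)$-assignment. Taking
Cartesian products of the assigned sets gives the next lemma.

\begin{lemma}\label{lem:box}
If $s$ graphs have $(\delta_i,Q_i)$-assignments, $i\in[1:s]$, then their
disjunctive product has a $(\prod_i\delta_i,\sum_iQ_i)$-assignment.
\end{lemma}

Assignments are converted into colorings by the usual random covering
argument (cf.~\cite[Sec.~2]{AHLSW}).

\begin{lemma}\label{lem:sample}
If $\G$ has a $(\delta,Q)$-assignment, then $\chi_f(\G)\le1/\delta$ and, for
every $b\ge1$,
\[
\chi(\G)\le\ceil{Q/\delta},\qquad
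\chi^{(b)}(\G)\le\ceil{2(Q+b)/\delta}.
\]
\end{lemma}

\begin{IEEEproof}
Trimming all sets to the size of the smallest proves the bound on $\chi_f$.
Next, draw $\omega_1,\ldots,\omega_T$ independently and uniformly from
$\Omega$, and offer color $i$ to vertex $x$ if $\omega_i\in S(x)$. Adjacent
vertices are never offered the same color. For $T=\ceil{Q/\delta}$, some
assigned set is missed with probability at most $2^Qe^{-Q}<1$.

For $T=\ceil{2(Q+b)/\delta}$, the number $Z$ of samples in a given assigned
set satisfies
\[
\Pr\{Z<b\}\le2^b\,\mathsf{E}[2^{-Z}]\le2^b(1-\delta/2)^T\le2^be^{-Q-b}.
\]
The union bound over at most $2^Q$ sets is again less than one.
\end{IEEEproof}

\subsection{Antipodal Maps}

Let $\mathbb{S}^k$ be the unit sphere in $\mathbb{R}^{k+1}$. We use two forms
of the Borsuk--Ulam theorem.

\begin{lemma}[see Matou\v{s}ek {\cite[Th.~2.1.1]{Matousek}}]\label{lem:BU}
Every continuous $g\colon\mathbb{S}^k\to\mathbb{R}^k$ satisfies
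$g(\theta)=g(-\theta)$ for some $\theta$. If $k+1$ closed sets cover
$\mathbb{S}^k$, then one of them contains a pair of antipodal points.
\end{lemma}

To pass from the sphere to binary words, we use the signed partitions
familiar from the Hobby--Rice theorem and necklace
splitting~\cite{HobbyRice,AlonWest}. Given
$\theta=(\theta_0,\ldots,\theta_k)\in\mathbb{S}^k$, cut $[0,d]$ at $k$ points
into consecutive pieces $P_0,\ldots,P_k$ of lengths
$d\theta_0^2,\ldots,d\theta_k^2$. For $i\in[1:d]$, set
\begin{equation}\label{eq:h}
h_i(\theta)=\sum_{j=0}^k\operatorname{sgn}(\theta_j)\,
\operatorname{length}\bigl(P_j\cap[i-1,i]\bigr).
\end{equation}

\begin{lemma}\label{lem:h}
The map $h\colon\mathbb{S}^k\to[-1,1]^d$ is continuous, and
$h(-\theta)=-h(\theta)$. For each $\theta$, at most $k$ indices satisfy
$|h_i(\theta)|<1$.
\end{lemma}

\begin{IEEEproof}
The cut points move continuously, and a piece changes sign only when its
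length is zero. Negating $\theta$ keeps the pieces and reverses their signs.
Finally, $|h_i(\theta)|<1$ requires a cut point in $(i-1,i)$.
\end{IEEEproof}

\subsection{Nearly Antipodal Words}

For $d>k\ge1$, let $B(d,k)$ be the graph on $\F^d$ in which two words are
adjacent if they agree in at most $k$ positions. Its fractional coloring by
Hamming balls appears in \cite[Claim~3.8]{AHLSW}. The use of such balls goes
back to K\v{r}\'{\i}\v{z}~\cite{Kriz} and Ruzsa.

\begin{lemma}\label{lem:ball}
Let $I$ be the set of words in $\F^d$ of weight less than $(d-k)/2$. If
$y\sim y'$ in $B(d,k)$, then $y+I$ and $y'+I$ are disjoint. Moreover,
\[
\frac{|I|}{2^d}\ge\frac12\Bigl(1-\frac{k+1}{\sqrt d}\Bigr).
\]
\end{lemma}

\begin{IEEEproof}
The word $y+y'$ has weight at least $d-k$, whereas every word in $I+I$ has
smaller weight. At most $k+1$ integers lie in $[(d-k)/2,(d+k)/2]$, and each
is the weight of at most a $1/\sqrt d$ fraction of all words. By symmetry,
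half of the remaining words belong to $I$.
\end{IEEEproof}

We also need the bounded differences inequality.

\begin{lemma}[McDiarmid~\cite{McDiarmid}]\label{lem:conc}
Let $Y$ be a function of at most $q$ independent bits that changes by at most
one when a single bit is flipped. For $a\ge0$, each of the events
$\{Y\ge\mathsf{E}Y+a\}$ and $\{Y\le\mathsf{E}Y-a\}$ has probability at most
$e^{-2a^2/q}$.
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main Results}

\subsection{One-Shot Length via Strongly Connected Components}

We begin by bounding what edges on no cycle can save. If $G$ has $s$ strongly
connected components, coding them separately gives
$\ell_\tv(G^\circ)\le s\,\ell_\tv(G)$. The dependence on $s$ can be removed.

\begin{theorem}\label{thm:upper}
For every index coding problem $G$ and every length tuple $\tv$,
\[
\ell_\tv(G^\circ)\le2\ell_\tv(G)+1.
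\]
\end{theorem}

Equivalently, a code with $q$ indices can be replaced by one with at most
$2q^2$ indices that uses only the side information on cycles.

\begin{IEEEproof}
Order the strongly connected components $G_1,\ldots,G_s$ so that every edge
between two of them points from the earlier to the later. Then
$G^\circ=G_1+\cdots+G_s$. Let $\Lambda_i$ be the confusion graph of $G_i$,
and define
\[
q_i=\chi\bigl(\Lambda_i\lex(\Lambda_{i+1}\lex\cdots\lex\Lambda_s)\bigr),
\qquad q_{s+1}=1.
\]
The product defining $q_1$ is the confusion graph of the problem obtained
from $G$ by adding all edges from earlier to later components. Extra side
information only removes confusable pairs, so $q_1\le\chi(\G_\tv(G))$.

By Lemma~\ref{lem:products}, $\Lambda_i$ has a $q_{i+1}$-fold coloring with
$q_i$ colors, and therefore a $(q_{i+1}/q_i,\,q_i)$-assignment. Two tuples
that differ in exactly one message are confusable, so $\Lambda_i$ has an
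edge. This forces $q_i\ge2q_{i+1}$. Consequently,
\[
\prod_{i=1}^s\frac{q_{i+1}}{q_i}=\frac1{q_1},\qquad
\sum_{i=1}^sq_i\le2q_1.
\]
By Lemma~\ref{lem:box}, the graph
$\G_\tv(G^\circ)=\Lambda_1*\cdots*\Lambda_s$ has a
$(1/q_1,2q_1)$-assignment. Lemma~\ref{lem:sample} now gives
$\chi(\G_\tv(G^\circ))\le2q_1^2$.
\end{IEEEproof}

\subsection{An Unbounded Gap via Antipodal Maps}

To approach this bound, we need problems whose confusion graphs are much
easier to color fractionally than integrally. Recall that $\G_1(H)$ denotes
the confusion graph of $H$ for one-bit messages.

\begin{proposition}\label{prop:base}
Let $k\ge1$ and $d\ge4(k+1)^2$. There is an undirected problem $H$ with at
most $2(8d)^k$ messages such that $\chi(\G_1(H))\ge k+2$ and $\G_1(H)$ has a
$(\delta,d+1)$-assignment, where
\[
\delta=\frac14\Bigl(1-\frac{k+1}{\sqrt d}\Bigr)\ge\frac18.
\]
\end{proposition}

Take $d$ to be a large constant multiple of $(k+1)^2$. For every $\e>0$ and
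all large $n$, we obtain an undirected problem with at most $n$ messages such
that
\[
\chi_f(\G_1(H))\le4+\e,\qquad
\chi(\G_1(H))=\Omega\Bigl(\frac{\log n}{\log\log n}\Bigr).
\]
The constant $4$ is the best possible. If some receiver lacks another
receiver's message, these two messages produce a $4$-clique in the confusion
graph. Otherwise one parity bit is a valid index.

In~\cite{AHLSW}, the messages are the vertices of $B(d,k)$ and every edge has
its own receivers. With one receiver per message, all the messages unknown to
that receiver may change at once. We control their combined effect by
attaching to each message a set of at most $k$ exceptional positions.

\begin{IEEEproof}
\emph{Construction.}
For $\theta\in\mathbb{S}^k$, use \eqref{eq:h} to define $v(\theta)\in\F^d$
and $D(\theta)\subseteq[1:d]$ by
\begin{align*}
v_i(\theta)=1&\iff h_i(\theta)<0,\\
i\in D(\theta)&\iff|h_i(\theta)|<1.
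\end{align*}
Thus $|D(\theta)|\le k$. The nodes of $H$ are the distinct pairs
$(v(\theta),D(\theta))$. Say that $(v,D)$ and $(v',D')$ \emph{conflict} if
\[
v_i\ne v'_i\quad\text{for all } i\notin D\cap D'.
\]
This relation is symmetric, and no node conflicts with itself because $d>k$.
Each receiver knows all other messages except those that conflict with its
own.

To count the nodes, record for each of the $k$ cut points one unit interval
$[i-1,i]$ containing it, and record the signs of the $k+1$ pieces, with
either sign for a piece of length zero. These data determine
$h_i(\theta)=\pm1$ on every unrecorded unit interval. On each recorded one,
there are four possibilities for $v_i$ and membership in $D$. Hence there are
at most $d^k2^{k+1}4^k=2(8d)^k$ nodes.

\emph{Lower bound.}
Let $e_j$ be the tuple whose only nonzero message is $j$. If $j$ and $j'$
conflict, then $e_j$ and $e_{j'}$ are confusable. Suppose that $\G_1(H)$ has
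a proper coloring with $k+1$ colors, and give each $\theta\in\mathbb{S}^k$
the color of $e_{(v(\theta),D(\theta))}$. By Lemma~\ref{lem:BU}, the closure
of some color class contains an antipodal pair. Since $h$ is continuous and
odd, that class contains points $\theta,\theta'$ with
\[
|h_i(\theta)+h_i(\theta')|<1,\quad i\in[1:d].
\]
If $i\notin D(\theta)\cap D(\theta')$, one of these two numbers is $\pm1$, so
the other has strictly opposite sign. The nodes of $\theta$ and $\theta'$
therefore conflict. This contradicts the properness of the coloring.

\emph{Assignment.}
For a message tuple $x$, define
\[
\pi(x)=\sum_{(v,D)}x_{(v,D)},\qquad
y(x)=\sum_{(v,D)}x_{(v,D)}\,v.
\]
With $I$ as in Lemma~\ref{lem:ball}, assign to $x$ the set
\begin{equation}\label{eq:S}
S(x)=\{\pi(x)\}\times(y(x)+I)\subseteq\F\times\F^d.
\end{equation}
There are at most $2^{d+1}$ such sets, each of density at least $\delta$.

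Suppose that $x$ and $z$ are confusable at receiver $j=(v,D)$. The support of
$x+z$ consists of $j$ and a set $J$ of nodes that conflict with $j$. If $|J|$
is even, then $\pi(x)\ne\pi(z)$. Suppose instead that $|J|$ is odd, and let
$i\notin D$. Every $(v',D')\in J$ has $v'_i=v_i+1$, so
\[
y_i(x)+y_i(z)=v_i+|J|(v_i+1)=1.
\]
Thus $y(x)$ and $y(z)$ agree in at most $k$ positions, and
Lemma~\ref{lem:ball} applies. In both cases $S(x)\cap S(z)=\emptyset$.
\end{IEEEproof}

\subsection{Extremal Examples via Confusion Graph Powers}

Proposition~\ref{prop:base} gives a lower bound of order $k$ on the chromatic
number, but an assignment with $Q$ of order $k^2$. To reach the factor $2$,
these two quantities must have nearly the same logarithm. We arrange this by
taking a suitable number of disjoint copies.

\begin{proposition}\label{prop:power}
Fix $t\ge1$ and $\eta>0$. For arbitrarily large $N$, there is an undirected
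problem $F$ such that $\chi(\G_t(F))=N$ and $\G_t(F)$ has an
$(N^{-\eta},N^{1+\eta})$-assignment.
\end{proposition}

The proof finds a narrow range of palette sizes across which multiple
colorings become far more efficient. Lexicographic powers then climb to this
range in few steps, which cost little fractionally.

\begin{IEEEproof}
Fix an integer $m>1/\eta$, and let $k$ be large in terms of $t$, $\eta$, and
$m$. Take $H$ from Proposition~\ref{prop:base} with $d=4(k+1)^2$, and put
$\G=\G_t(H)$.

Padding one-bit messages with zeros embeds $\G_1(H)$ in $\G$, so
$\chi(\G)\ge k$. Splitting each message into its $t$ bits makes $\G$ a
spanning subgraph of the $t$-th disjunctive power of $\G_1(H)$. By
Lemma~\ref{lem:box}, $\G$ has an $(8^{-t},b_0)$-assignment with
$b_0=t(d+1)$. Lemma~\ref{lem:sample} then gives
\[
\chi^{(b_0)}(\G)\le L_0b_0\le k^3,\qquad\text{where } L_0=4\cdot8^t.
\]

For $L\ge L_0$, let $u(L)$ be the least $q$ such that $\G$ has a $b$-fold
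coloring with $q\le Lb$ colors for some $b\ge1$. The function $u$ is
nonincreasing, and
\[
k\le u(L)\le k^3.
\]
Set $L_{i+1}=L_i^m$. The $2m$ ratios $u(L_i)/u(L_{i+1})$, $0\le i<2m$, have
product at most $k^2$, so one of them is at most $k^{1/m}$. For that index
$i$, write $L=L_i$ and $U=u(L^m)$. Since $U\ge k$,
\begin{equation}\label{eq:plateau}
u(L)\le U^{1+1/m}.
\end{equation}

Now define
\[
r=\Bigl\lceil\frac{\log U}{m\log L}\Bigr\rceil,\quad
F=rH,\quad N=\chi(\G_t(F)).
\]
We claim that $N\ge U$. Let $c_j$ be the chromatic number of the $j$-th
lexicographic power of $\G$, with $c_0=1$. By Lemma~\ref{lem:products},
\[
c_j=\chi^{(c_{j-1})}(\G)\ge c_{j-1}.
\]
Suppose that $c_r<U$. Then $c_j<u(L^m)$ for every $j\in[1:r]$, and the
definition of $u$ forces $c_j>L^mc_{j-1}$. This gives $c_r>L^{mr}\ge U$, a
contradiction. Since $\G_t(F)$ is the $r$-th disjunctive power of $\G$, it
contains the $r$-th lexicographic power. Hence $N\ge c_r\ge U\ge k$.

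On the other hand, $\G$ has a $(1/L,u(L))$-assignment, so $\G_t(F)$ has an
$(L^{-r},r\,u(L))$-assignment. By the choice of $r$ and \eqref{eq:plateau},
\[
L^r\le LN^{1/m},\qquad r\,u(L)\le(1+\log N)N^{1+1/m}.
\]
Here $L\le L_{2m}$, which does not depend on $k$, and $1/m<\eta$. For large
$k$, the two right-hand sides are therefore at most $N^\eta$ and
$N^{1+\eta}$, respectively.
\end{IEEEproof}

We can now show that the factor in Theorem~\ref{thm:upper} is optimal, even
for one-way interaction between just two subproblems.

\begin{theorem}\label{thm:oneway}
For every $t\ge1$ and $\e>0$, there are problems $G$ with arbitrarily large
$\ell_t(G)$ such that
\[
\ell_t(G^\circ)\ge(2-\e)\,\ell_t(G).
\]
Each consists of an undirected problem $G_1$, an edgeless problem $G_2$, and
all edges from $G_1$ to $G_2$.
\end{theorem}

\begin{IEEEproof}
Choose $\eta>0$ with $2/(1+3\eta)\ge2-\e$, and let $G_1$ be the problem $F$
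of Proposition~\ref{prop:power}. Let $G_2$ have $s$ nodes and no edges, where
$M=2^{ts}$ satisfies $N\le M<2^tN$. Then $\G_t(G_2)=K_M$.

Every edge inside $G_1$ lies on a cycle of length two, and no edge from $G_1$
to $G_2$ lies on a cycle. Thus $G^\circ=G_1+G_2$, and
Lemma~\ref{lem:products} gives
\[
\chi(\G_t(G^\circ))=MN\ge N^2.
\]
By Lemmas~\ref{lem:products} and~\ref{lem:sample}, for large $N$,
\begin{align*}
\chi(\G_t(G))&=\chi^{(M)}(\G_t(F))\\
&\le\ceil{2(N^{1+\eta}+2^tN)N^\eta}\le N^{1+3\eta}.
\end{align*}
Taking logarithms proves the inequality. Also $\ell_t(G)\ge\log N$, which is
arbitrarily large.
\end{IEEEproof}

The code behind this proof is simple. For each value of the messages of
$G_1$, the sender has $M$ indices that would serve the receivers of $G_1$,
and it conveys the messages of $G_2$ through its choice among them. The
receivers of $G_2$ can read this choice because they know which indices were
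available.

The same problems show that, without interaction, the one-shot length can be
nearly the maximum of the individual lengths rather than their sum.

\begin{theorem}\label{thm:copies}
For all integers $t,p\ge1$ and every $\e>0$, there are undirected problems
$F$ with arbitrarily large $\ell_t(F)$ such that
\[
\ell_t(pF)\le(1+\e)\,\ell_t(F).
\]
\end{theorem}

\begin{IEEEproof}
Apply Proposition~\ref{prop:power} with $(p+1)\eta<\e$. By
Lemma~\ref{lem:box}, $\G_t(pF)$ has an $(N^{-p\eta},pN^{1+\eta})$-assignment.
Lemma~\ref{lem:sample} gives
\[
\chi(\G_t(pF))\le\ceil{pN^{1+(p+1)\eta}}\le N^{1+\e}
\]
for large $N$.
\end{IEEEproof}

Any problem that contains $F$ as an induced subgraph has one-shot length at
least $\ell_t(F)$. Hence all patterns of interaction among these $p$ copies,
from none to complete, give the same one-shot length up to a factor of
$1+\e$. For long messages, the two extreme patterns differ by a factor of
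exactly $p$~\cite{AK15}.

\subsection{Sharper Bounds via Product Distributions}

We finally return to $B(d,k)$ itself. For this graph, the mismatch between
$k$ and $k^2$ can be removed directly, up to a logarithmic factor.

\begin{theorem}\label{thm:cube}
For all $d>k\ge1$,
\[
\chi(B(d,k))\ge\frac{(k+1)^2}{4\ln(k+1)}.
\]
\end{theorem}

For comparison, $\chi(B(d,k))\le16(k+1)^2$ whenever $d\ge4(k+1)^2$. To see
this, color each word by its first $4(k+1)^2$ positions, using
Lemmas~\ref{lem:sample} and~\ref{lem:ball}. Taking $k$ to be a small constant
multiple of $\sqrt d$, we also obtain Cayley graphs on $\F^d$ with
$\chi_f\le2+\e$ and $\chi=\Omega(d/\log d)$. The corresponding bound in
\cite[Lemma~3.6]{AHLSW} is $\Omega(\sqrt d)$, and every graph on $2^d$
vertices has $\chi=O(d\,\chi_f)$ \cite[Sec.~2]{AHLSW}.

The idea is to apply the Borsuk--Ulam theorem to distributions on words.
Balancing $q$ colors requires $q$ random positions, but these move the
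distance to a color class only on the scale $\sqrt q$.

\begin{IEEEproof}
Let $C_1,\ldots,C_q$ be the classes of a proper coloring, and let
$h\colon\mathbb{S}^q\to[-1,1]^d$ be the map of Lemma~\ref{lem:h} with $q$ in
place of $k$. For $\theta\in\mathbb{S}^q$, let $X_\theta\in\F^d$ have
independent bits, where bit $i$ equals one with probability
$(1+h_i(\theta))/2$. At most $q$ of these bits are nonconstant. Moreover,
$X_{-\theta}$ has the distribution of $X_\theta+\mathbf{1}$, where
$\mathbf{1}$ is the all-one word.

The vector $(\Pr\{X_\theta\in C_c\})_{c\in[1:q]}$ is continuous in $\theta$.
By Lemma~\ref{lem:BU}, there is a $\theta$ such that
\[
\Pr\{X_\theta\in C_c\}=\Pr\{X_\theta\in C_c+\mathbf{1}\},\quad c\in[1:q].
\]
Choose a class $C$ for which this common value is at least $1/q$, and let $Y$
be the Hamming distance from $X_\theta$ to $C$.

Any two words of $C$, equal or not, agree in at least $k+1$ positions. Hence
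$Y=0$ when $X_\theta\in C$, and $Y\ge k+1$ when $X_\theta\in C+\mathbf{1}$.
Both events have probability at least $1/q$, and flipping one bit changes $Y$
by at most one. Lemma~\ref{lem:conc} therefore yields
\[
\mathsf{E}Y\le\sqrt{\tfrac12q\ln q},\qquad
k+1-\mathsf{E}Y\le\sqrt{\tfrac12q\ln q}.
\]
Adding and squaring, we obtain $(k+1)^2\le2q\ln q$. If $q\le(k+1)^2$, then
$\ln q\le2\ln(k+1)$ and the theorem follows. If $q>(k+1)^2$, it holds because
$4\ln(k+1)>1$.
\end{IEEEproof}

In a groupcast problem, confusability is defined as before, using the request
and the side information of each receiver. The two product identities for
confusion graphs hold unchanged. Applying Theorem~\ref{thm:cube} to the
problem of \cite[Sec.~3.2]{AHLSW} gives an explicit example with a much
smaller error term than in Theorem~\ref{thm:oneway}.

\begin{corollary}\label{cor:groupcast}
Let $d=4^s$ with $s\ge2$. There are two groupcast problems with one-bit
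messages whose disjoint union needs at least $d^2/(8\ln d)$ indices, whereas
$33d$ indices suffice once every receiver of the second problem knows all
messages of the first.
\end{corollary}

\begin{IEEEproof}
Put $k=2^{s-1}-1$, so that $d=4(k+1)^2$. The first problem has a message
$x_v$ for each $v\in\F^d$. For each ordered pair $(v,v')$ of adjacent
vertices of $B(d,k)$, it has a receiver who requests $x_v$ and knows all
messages other than $x_v$ and $x_{v'}$. In its confusion graph $\G$, adjacent
tuples differ by $e_v$, or by $e_v+e_{v'}$ with $v\sim v'$.

The tuples $e_v$ induce a copy of $B(d,k)$, so Theorem~\ref{thm:cube} gives
$\chi(\G)\ge d/(8\ln d)$. Now use the sets \eqref{eq:S} with
$\pi(x)=\sum_vx_v$ and $y(x)=\sum_vx_vv$. A difference $e_v$ changes $\pi$,
and a difference $e_v+e_{v'}$ changes $y$ in at least $d-k$ positions. By
Lemma~\ref{lem:ball}, these sets form a $(1/8,d+1)$-assignment for $\G$.

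The second problem has $2s$ messages, one receiver for each, and no side
information. Its confusion graph is $K_d$. By Lemmas~\ref{lem:products}
and~\ref{lem:sample},
\begin{align*}
\chi(\G*K_d)&=d\,\chi(\G)\ge\frac{d^2}{8\ln d},\\
\chi(\G\lex K_d)&=\chi^{(d)}(\G)\le16(2d+1)\le33d,
\end{align*}
as required.
\end{IEEEproof}

If $\ell$ is the one-shot length with the interaction, then
$\log d\le\ell\le\log(33d)$. Without the interaction, the length is thus at
least $2\ell-\log\ell-O(1)$, while coding the two problems separately shows
that it is at most $2\ell$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
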